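# Cross-Validation Without a Censoring Model: Sharp Rates for Estimator Selection and Performance Assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation for censored data usually relies on a loss function that involves the censoring mechanism, and its guarantees depend on how well nuisance parameters are estimated. This article determines what can be achieved assuming only coarsening at random and a lower bound $\epsilon$ on the probability of complete follow-up. Dropout may depend on the whole covariate history, the number of visits is unrestricted, and the candidates are arbitrary estimators of the successive regressions of an outcome on that history.

Let $r$ be the squared error of the best of $K$ candidates plus $\log(K)/m$, where $m$ is the validation sample size. For estimator selection, we construct a selector that does not estimate the censoring mechanism. Its squared error is of order $r$ if $\epsilon>1/2$, of order $r\log^2(1/r)$ if $\epsilon=1/2$, and of order $r^{2\epsilon}$ if $\epsilon<1/2$. A lower bound for all estimators matches these rates up to universal constants, once the number of visits is of order $\log^2(1/r)$. An oracle inequality of the usual form therefore holds, uniformly in the number of visits, if and only if $\epsilon>1/2$. For performance assessment with $\epsilon<1/2$, the optimal rate for estimating a risk is $m^{-\epsilon}$, even when the true regressions are known to be one of two given candidates.

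## 1 Introduction

### 1.1 Motivation

Cross-validation is used both to choose an estimator and to measure how well it performs. For uncensored data and a bounded quadratic loss, Dudoit and van der Laan (2003) showed that the chosen estimator is nearly as good as the best of $K$ arbitrary candidates, with a remainder of order $\log(K)/m$. They also obtained root-$n$ confidence intervals for risk. Their results form one step of a program aimed at censored data. The first step of that program replaces the full data loss by an observed data loss with the same mean (van der Laan and Robins, 2003), and this new loss depends on a nuisance parameter.

Oracle inequalities for such losses contain a term for the nuisance error (van der Laan and Dudoit, 2003; Keleş et al., 2004). Doubly robust and orthogonal losses reduce this term to second order (Foster and Syrgkanis, 2023). However, they require a preliminary outcome regression, which is the very object to be selected. This circularity is familiar in survival analysis (Munch and Gerds, 2024). Sequential regression avoids the censoring mechanism by working backwards one visit at a time (Bang and Robins, 2005), but its errors can compound over visits.

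Robins and Ritov (1997) showed that, with continuous covariates, a mean cannot be estimated uniformly consistently if neither the censoring mechanism nor the outcome regression is restricted. This leaves open the question relevant to cross-validation. Suppose that one of the candidates *is* close to the outcome regression. Can the data tell us which one, whatever the censoring mechanism?

### 1.2 Outline

The answer is yes, at a rate whose *exponent* depends on the positivity constant $\epsilon$. With $r$ as in the abstract, the best attainable squared error is of order

$$
\begin{cases}
r, & \epsilon>1/2,\\
r\log^2(1/r), & \epsilon=1/2,\\
r^{2\epsilon}, & \epsilon<1/2.
\end{cases}\tag{1}
$$

When the censoring mechanism is known, the rate is $r$ for every $\epsilon>0$. Thus (1) measures the cost of not knowing it.

Section 2 introduces the framework and the selector. Section 3 proves an oracle inequality for general cross-validation schemes (Theorem 1) and a matching lower bound (Theorem 2). It also finds the exponential growth rate of the optimal leading constant in the number of visits (Theorem 3), and shows that a crude, possibly inconsistent, censoring model restores the rate $r$ (Theorem 4). Section 4 treats performance assessment, and Section 5 discusses the scope of the results.

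## 2 Framework for cross-validation with censored data

### 2.1 Parameter definition

**Model.** The full data are $X=(W_0,\ldots,W_{T-1},Y)$, where $W_t$ is a covariate vector recorded at visit $t$ and $Y\in[0,1]$ is an outcome. Put $W_T\equiv Y$ and $\mathcal F_t\equiv\sigma(W_0,\ldots,W_t)$. A subject is last seen at visit $C\in\{0,\ldots,T\}$, so the observed data are $O=(C,W_0,\ldots,W_C)$.

Let $G_t\equiv Pr(C>t\mid X)$. For $0<\epsilon\le1$, the model $\mathcal M(T,\epsilon)$ consists of all distributions $P$ of $(X,C)$ such that

$$
G_t \text{ is } \mathcal F_t\text{-measurable for each } t<T,\qquad G_{T-1}\ge\epsilon \ \text{ a.s.}\tag{2}
$$

These are the standard conditions of *coarsening at random* and *positivity*. The model covers longitudinal dropout and discrete-time right censoring. It also covers sequentially randomized treatments, with censoring at the first departure from a given regime.

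**Parameter.** A *prediction sequence* is an adapted, $[0,1]$-valued sequence $\psi'=(\psi'_0,\ldots,\psi'_T)$ with $\psi'_T=Y$. The parameter of interest is the sequence $\psi_t\equiv E[Y\mid\mathcal F_t]$.

**Risk.** The error of a prediction sequence is measured under the full data distribution by

$$
D(\psi')\equiv E\max_t(\psi'_t-\psi_t)^2,\qquad D_0(\psi')\equiv E(\psi'_0-\psi_0)^2 .
$$

Here $D_0$ is the usual excess quadratic risk of the baseline regression. The distance $D$ dominates the excess risk at every visit, and equals $D_0$ when $T=1$.

**Rate function.** For $0<r\le1$, define

$$
\Lambda_\epsilon(r)\equiv\min\{|1-2\epsilon|^{-1},\ \log(e/r)\},\qquad
\Omega_\epsilon(r)\equiv\Lambda_\epsilon(r)^2\,r^{\min(2\epsilon,1)},
$$

and set $\Omega_\epsilon(r)\equiv1$ for $r>1$. For $r\le1$ one has $\Lambda_\epsilon(r)\ge1$ and $\Omega_\epsilon(r)\ge r$. Throughout, $c$ denotes a universal positive constant that may change between occurrences. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants.

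### 2.2 Cross-validated estimator selection

Let $O_1,\ldots,O_n$ be a random sample. As in Dudoit and van der Laan (2003), a *split vector* $B_n\in\{0,1\}^n$, independent of the data, assigns a fixed number $m$ of observations to the validation set. This includes single-split, $V$-fold, and Monte Carlo cross-validation.

On each training set, $K\ge2$ arbitrary algorithms produce prediction sequences $\psi^1,\ldots,\psi^K$. For a function $f$ that may depend on the training set, write

$$
\hat{\mathbb P}f\equiv E_{B_n}\int f\,dP^1_{n,B_n},\qquad \mathbb Pf\equiv E_{B_n}\int f\,dP,
$$

where $P^1_{n,B_n}$ is the empirical distribution of the validation set. Let $\tilde D(k)\equiv E_{B_n}D(\psi^k)$, and let the *oracle selector* $\tilde k$ minimize $\tilde D$.

A *weight rule* assigns to each ordered pair $(k,l)$ an adapted sequence $0\le a_0\le\cdots\le a_{T-1}\le1$, which may depend on the training set. Put $a_{-1}\equiv0$. For $j\in\{k,l\}$, define the observable quantity

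$$
Z(j)\equiv\sum_{t<C}a_t\,(\psi^j_t-\psi^j_{t+1}).
$$

If $\psi^j=\psi$, then $Z(j)$ has mean zero under every censoring mechanism satisfying (2). Given a finite set $\mathcal A$ of weight rules, define

$$
r_0\equiv\frac{\log(2K|\mathcal A|)}{m},\qquad
S(j)\equiv\max\frac{|\hat{\mathbb P}Z(j)|}{\sqrt{\hat{\mathbb P}a_{C-1}^2+r_0}},\qquad
\hat k\equiv\operatorname{argmin}_jS(j).\tag{3}
$$

The maximum is over all rules in $\mathcal A$ and all ordered pairs containing $j$.

The weights will be built from the largest disagreement seen so far between two candidates. For a pair $(k,l)$, let

$$
e_t\equiv\psi^k_t-\psi^l_t,\qquad M_t\equiv\max_{s\le t}(e_s)_+,\qquad M\equiv M_T,\qquad
V_t\equiv\sum_{s<t}a_s(e_s-e_{s+1}).
$$

Note that $e_T=0$, $M=M_{T-1}$, and $V_C=Z(k)-Z(l)$.

## 3 Results for estimator selection

Write $\tilde r\equiv\tilde D(\tilde k)+r_0$. Let $M$ and $M'$ correspond to the two orderings of $(\hat k,\tilde k)$. Then

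$$
\tilde D(\hat k)\le2\tilde r+2\,\mathbb P[M^2+M'^2].\tag{4}
$$

Each upper bound thus reduces to a bound on $\mathbb PM^2$ for either ordering. Lemma 1 shows that $\mathbb PV_C$ is small, and pathwise inequalities then convert this into the required bound.

Two elementary facts are used repeatedly. The first is summation by parts: for any sequence $(y_s)$,

$$
\sum_{s<t}a_s(y_s-y_{s+1})=\sum_{s<t}(a_s-a_{s-1})(y_s-y_t).\tag{5}
$$

The second is that, for $y\ge0$, $r>0$, and $0<g\le1\le\Gamma$,

$$
gy\le\Gamma\sqrt{r(y+r)}\quad\Longrightarrow\quad y\le2\Gamma^2r/g^2,\tag{6}
$$

as is seen by treating $y\le r$ and $y>r$ separately.

**Lemma 1** *Under (2), there is a function $\Gamma\ge1$ of the sample, with $E\Gamma^2\le c$, such that, for every rule in $\mathcal A$ and both orderings of $(\hat k,\tilde k)$,*

$$
\mathbb PV_C\le\Gamma\sqrt{\tilde r\,(\mathbb Pa_{T-1}^2+\tilde r)}.
$$

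**Proof of Lemma 1.** For a given rule and pair, put $s^2\equiv\mathbb Pa_{C-1}^2+r_0$ and $\hat s^2\equiv\hat{\mathbb P}a_{C-1}^2+r_0$.

**Bias.** Given the training set, (2) and the martingale property of $\psi$ yield

$$
E[\mathrm I(C>t)a_t(\psi_t-\psi_{t+1})]=E[G_ta_t(\psi_t-\psi_{t+1})]=0.
$$

Applying (5) to $\psi^j-\psi$, and then the Cauchy–Schwarz inequality, gives

$$
|\mathbb PZ(j)|\le2\,\mathbb P\Big[a_{C-1}\max_t|\psi^j_t-\psi_t|\Big]\le2s\sqrt{\tilde D(j)}.\tag{7}
$$

**Deviations.** Fix the split and the training set. There are at most $3K^2|\mathcal A|$ functions $f$ of the form $Z(j)$ or $a_{C-1}^2$. By (5), each satisfies $|f|\le a_{C-1}\le1$. Let $v\equiv\int a_{C-1}^2\,dP$, and let $\xi$ be the maximum over these functions of

$$
\Big|\int f\,d(P^1_{n,B_n}-P)\Big|\Big/\sqrt{r_0(v+r_0)}.
$$

By Bernstein's Inequality, a deviation larger than $x$ has probability at most $2\exp\{-mx^2/(2v+4x/3)\}$. Hence, for $z\ge1$,

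$$
Pr(\xi>z)\le6K^2|\mathcal A|\,e^{-0.3zmr_0}\le2e^{(2-0.3z)mr_0}.
$$

Since $mr_0\ge1$, we have $E\xi^6\le c$. By Jensen's Inequality, $\Xi\equiv\max\{1,(E_{B_n}\xi^2)^{1/2}\}$ also satisfies $E\Xi^6\le c$. The Cauchy–Schwarz inequality over $B_n$ gives

$$
|\hat{\mathbb P}f-\mathbb Pf|\le\Xi\sqrt{r_0}\,s\tag{8}
$$

for all these functions. Taking $f=a_{C-1}^2$ shows that $|\hat s-s|\le\Xi\sqrt{r_0}$. As $s$ and $\hat s$ are at least $\sqrt{r_0}$, both $s/\hat s$ and $\hat s/s$ are at most $2\Xi$.

**Conclusion.** By (7) and (8), $S(\hat k)\le S(\tilde k)\le6\Xi^2\sqrt{\tilde r}$. For either ordering of $(\hat k,\tilde k)$ and either member $j$ of the pair,

$$
|\mathbb PZ(j)|\le S(j)\hat s+\Xi\sqrt{r_0}\,s\le13\,\Xi^3\sqrt{\tilde r}\,s.
$$

Since $s^2\le\mathbb Pa_{T-1}^2+\tilde r$, the lemma holds with $\Gamma=26\,\Xi^3$. □

### 3.1 Unknown censoring mechanism

Every nondecreasing $h:[0,1]\to[0,1]$ with $h(0)=0$ defines a weight rule $a_t=h(M_t)$. For $0<r\le1$ and $L\equiv\log(e/r)$, define a set $\mathcal H(\epsilon,r)$ of at most two such functions as follows.

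- If $\epsilon\ge\frac12-\frac1{8L}$, it consists of $x^{q-1}$, where $\frac1q\equiv\min\{\frac12,\ \epsilon-\frac1{8L}\}$.
- Otherwise, put $p\equiv1/\epsilon$, $b\equiv\epsilon(1-2\epsilon)$, and $\delta\equiv(r/b^2)^\epsilon$. The set consists of $x^{2p-3}$ and $(x^{p-1}-2\epsilon\delta^{p-2}x)\,\mathrm I(x>\delta)$.

Let $\nu\equiv\lceil\log(em)\rceil$. Let $\mathcal A_m$ contain the rules from all the sets $\mathcal H(j/\nu,e^{-i})$, for integers $1\le j\le\nu$ and $0\le i<\nu$. The resulting selector uses neither $\epsilon$ nor the oracle risk, and has $r_0\lesssim\log(K\nu)/m$.

**Theorem 1** *Let $\hat k$ be the selector (3), for any cross-validation scheme and any finite set $\mathcal A\supseteq\mathcal A_m$.*

**Assumptions.** *Suppose that $P\in\mathcal M(T,\epsilon)$.*

**Finite sample result.** *Then*

$$
E\left[\frac{\tilde D(\hat k)}{\Omega_\epsilon(\tilde D(\tilde k)+r_0)}\right]\le c.
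$$

**Asymptotic results.** *Fix $\epsilon$, and let $P$, $T$, $K$, and $m$ vary with $n$. If $\tilde D(\tilde k)+r_0\to0$ in probability, then $\tilde D(\hat k)\to0$ in probability. If $\epsilon>1/2$ and $r_0/\tilde D(\tilde k)=O_P(1)$, then $\tilde D(\hat k)/\tilde D(\tilde k)=O_P(1)$.*

The proof relies on two lemmas. The first shows that a subject who completes follow-up contributes a definite amount to $V_C$, and it limits how much a dropout can take away.

**Lemma 2** *Let $a_t=h(M_t)$ and $H(x)\equiv\int_0^xh$. Then, on every path,*

$$
V_t\ge-H(M)\ \text{ for all }t,\qquad V_T\ge Mh(M)-H(M).
$$

*Consequently, $E[V_C\mid X]\ge\epsilon Mh(M)-H(M)$.*

**Proof of Lemma 2.** We show by induction that

$$
V_t\ge h(M_t)(M_t-e_t)-H(M_t).
$$

This holds at $t=0$, because $V_0=0$ and $h(M_0)(M_0-e_0)=0$. If it holds at $t$, then

$$
V_{t+1}\ge h(M_t)(M_t-e_{t+1})-H(M_t).
$$

When $e_{t+1}\le M_t$, this is the claim at $t+1$. Otherwise $M_{t+1}=e_{t+1}$, and the claim follows from $h(M_t)(M_{t+1}-M_t)\le H(M_{t+1})-H(M_t)$.

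The two stated inequalities follow from $e_t\le M_t\le M$ and $e_T=0$. Together they give $V_C\ge\mathrm I(C=T)Mh(M)-H(M)$. Finally, $Pr(C=T\mid X)\ge\epsilon$. □

**Lemma 3** *Let $M$ be a $[0,1]$-valued random variable, $0<r\le1$, and $\Gamma\ge1$. Suppose that each $h\in\mathcal H(\epsilon,r)$ satisfies*

$$
\mathbb P[\epsilon Mh(M)-H(M)]\le\Gamma\sqrt{r\,(\mathbb Ph(M)^2+r)}.\tag{9}
$$

*Then $\mathbb PM^2\le c\,\Gamma^2\,\Omega_\epsilon(r)$.*

**Proof of Lemma 3.** Write $\Lambda=\Lambda_\epsilon(r)$. Consider $h(x)=x^{q-1}$, with $q\ge2$ and $g\equiv\epsilon-1/q>0$. The left side of (9) is $g\,\mathbb PM^q$, and $h(M)^2\le M^q$. Whenever (9) holds for this $h$, (6) therefore gives

$$
\mathbb PM^q\le2\Gamma^2r/g^2.\tag{10}
$$

**Case $\epsilon\ge\frac12-\frac1{8L}$.** Here

$$
g=\max\Big\{\epsilon-\frac12,\ \frac1{8L}\Big\}\ge\frac1{8\Lambda},\qquad 1-\frac1{2L}\le\frac2q\le1.
$$

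By Jensen's Inequality and (10),

$$
\mathbb PM^2\le(128\,\Gamma^2\Lambda^2r)^{2/q}\le128\,e^{1/2}\,\Gamma^2\Lambda^2r\lesssim\Gamma^2\Omega_\epsilon(r).
$$

**Case $\epsilon<\frac12-\frac1{8L}$.** The first function has $q=2p-2>2$ and $g=b/(2-2\epsilon)\ge b/2$. Thus $\mathbb PM^{2p-2}\le8\Gamma^2r/b^2$.

The second function satisfies $0\le h(x)\le x^{p-1}$. For $x>\delta$ one has $H(x)=\epsilon(x^p-\delta^{p-2}x^2)$, so that

$$
\epsilon xh(x)-H(x)=b\,\delta^{p-2}x^2\,\mathrm I(x>\delta).
$$

Hence (9) gives $b\,\delta^{p-2}\,\mathbb P[M^2\mathrm I(M>\delta)]\le3\Gamma^2r/b$. Since $\delta^p=r/b^2$, it follows that

$$
\mathbb PM^2\le4\Gamma^2\delta^2=4\Gamma^2r^{2\epsilon}\,\epsilon^{-4\epsilon}(1-2\epsilon)^{-4\epsilon}.
$$

It remains to note that $\epsilon^{-4\epsilon}\le e^{4/e}$, that $4\epsilon<2$, and that $(1-2\epsilon)^{-1}\le4\Lambda$ in this case. □

**Proof of Theorem 1.**

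**Finite sample result.** We show that $\tilde D(\hat k)\le c\,\Gamma^2\Omega_\epsilon(\tilde r)$, with $\Gamma$ from Lemma 1. Note that $\tilde r\ge1/m$. If $\tilde r>1$ or $\epsilon<1/\nu$, then $\Omega_\epsilon(\tilde r)\ge e^{-2}$, and the claim follows from $D\le1$.

Otherwise, choose grid values with $\epsilon'\le\epsilon<\epsilon'+1/\nu$ and $\tilde r\le r'<e\tilde r$. By Lemmas 1 and 2, inequality (9) holds with $(\epsilon',r')$ for every $h\in\mathcal H(\epsilon',r')$. Lemma 3 gives $\mathbb PM^2\le c\,\Gamma^2\Omega_{\epsilon'}(r')$ for both orderings.

Since $\nu\ge\log(e/\tilde r)$, we have

$$
\Lambda_{\epsilon'}(r')\le3\Lambda_\epsilon(\tilde r),\qquad
(r')^{\min(2\epsilon',1)}\le e^3\,\tilde r^{\min(2\epsilon,1)}.
$$

The claim now follows from (4).

**Asymptotic results.** These follow from Markov's Inequality. □

The candidates may also be a net of an infinite class. Suppose that $\psi$ lies in a class with uniform $\delta$-nets of size at most $\exp(\delta^{-s})$. For fixed $\epsilon\ne1/2$, selection from the net with $\delta=m^{-1/(2+s)}$ has squared error $O(m^{-2\min(2\epsilon,1)/(2+s)})$. The class need not be closed under conditional expectation.

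**Previous results for pathwise inequalities.** The inequality in the proof of Lemma 2 is a discrete form of the identity of Azéma and Yor (1979). For powers, it is the pathwise Doob inequality of Acciaio et al. (2013). Its use here is to control the effect of an unknown stopping rule. The minimum distance form of (3) goes back to Yatracos (1985).

### 3.2 Minimax lower bound

Consider $K$ fixed candidates and $m$ observations. Define

$$
\mathcal R\equiv\sup_{\psi^1,\ldots,\psi^K}\ \inf_{\hat\psi}\ \sup\Big\{E\,D(\hat\psi):\ P\in\mathcal M(T,\epsilon),\ \min_kD(\psi^k)\le\rho\Big\}.
$$

The infimum is over all estimators, including randomized ones and ones that do not return a candidate. They may use $\epsilon$ and $\rho$. Let $\mathcal R_0\le\mathcal R$ be the same quantity with $E\,D_0(\hat\psi)$ in place of $E\,D(\hat\psi)$.

**Theorem 2** *Let $K\ge2$, $\rho\ge0$, and $r\equiv\rho+\log(K)/m$.*

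**Assumptions.** *Suppose that $r\le1$.*

**Upper bound.** *For every $T$, one has $\mathcal R\lesssim\Omega_\epsilon(r)$, and a selector attains this bound.*

**Lower bound.** *There is a universal constant $c_1$ such that, if $T\ge c_1\log^2(e/r)$, then*

$$
\mathcal R\gtrsim\Omega_\epsilon(r)\qquad\text{and}\qquad\mathcal R_0\gtrsim r^{2\epsilon}.
$$

Consider oracle inequalities $E\,D(\hat\psi)\le A\min_kD(\psi^k)+o(1)$ as $m\to\infty$, holding uniformly over $P$, with $A$ free of $T$. By Theorem 2, none exists when $\epsilon\le1/2$. When $\epsilon>1/2$, Theorems 1 and 2 show that the best $A$ is of order $(2\epsilon-1)^{-2}$. The bound on $\mathcal R_0$, which allows $\rho=0$, shows that the exponent $2\epsilon$ is not caused by the maximum in the definition of $D$.

The lower bound uses only baseline covariates and two competing events. The idea is that the fraction of subjects still at risk falls like $e^{-s}$, while the gap between two candidates grows like $e^{\epsilon s}$ without the data revealing which one is right.

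**Lemma 4** *Let $0\le J\le T-1$ be an integer and $\beta>0$ a rational number. Let $\alpha_0,\ldots,\alpha_{J-1}\in[0,1]$ and $\alpha_J=0$. Suppose that $u_0,\ldots,u_J\in(0,1/2]$ satisfy $u_{t+1}=(1+\alpha_t\epsilon\beta)u_t$. Define*

$$
x_t\equiv\frac{u_t}{1-u_t},\qquad \pi_t\equiv\frac{\beta}{(1+\beta)^{t+1}}\ \ (t<J),\qquad \pi_J\equiv\frac1{(1+\beta)^{J}},
$$

$$
\eta\equiv\sum_{t=0}^J\pi_t(1-\alpha_t)^2x_t^2,\qquad \Sigma\equiv\frac12\sum_{t=0}^J\pi_tx_t^2 .
$$

*If $\eta\le r/64$, with $r$ as in Theorem 2, then $\mathcal R\ge\Sigma/16$ and $\mathcal R_0\ge x_0^2/16$.*

**Proof of Lemma 4.** We work with $Y\in\{-1,1\}$. The map $y\mapsto(1+y)/2$ then divides all risks by four. Put $\kappa_t\equiv\alpha_t\epsilon\beta x_t$. Since $1+x_t=1/(1-u_t)$, for $t<J$ we have

$$
(1-\kappa_t)(1+x_{t+1})=1+x_t.\tag{11}
$$

In particular, $0\le\kappa_t\le1/2$ and $k_t\equiv\prod_{s<t}(1-\kappa_s)\ge1/2$.

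**One subject.** A subject has a sign $\sigma\in\{-1,1\}$ and a label $\lambda\in\{0,\ldots,J\}$, both determined by $W_0$. The subject is at risk at visit 0 and evolves as follows.

- If at risk at a visit $t<\lambda$, the subject has an event with outcome $Y=-\sigma$ with probability $\kappa_t$, and otherwise remains at risk.
- If at risk at visit $\lambda$, the subject has an event whose outcome has mean $\mu_\lambda$. Independently, the subject drops out, with $C=\lambda$, with probability $1-\epsilon$.

In all other cases $C=T$. An event and its outcome are recorded at the following visit, and later covariates contain nothing else. Condition (2) holds. We use an *exact* version, with $\mu_t=\sigma x_t$, and a *perturbed* version, with $\mu_t=\sigma\alpha_tx_t$.

Let the candidate $\psi^\sigma$ equal $\sigma x_t$ while the subject is at risk, and $Y$ afterwards. By (11), $(1-\kappa_t)x_{t+1}-\kappa_t=x_t$. In the exact version, $\psi^\sigma$ is therefore a martingale for every label, so $\psi^\sigma=\psi$. In the perturbed version, $\max_t|\psi^\sigma_t-\psi_t|\le(1-\alpha_\lambda)x_\lambda$. Hence $D(\psi^\sigma)\le\eta$ when the labels have frequencies $\pi$.

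**The observed law when labels are hidden.** Let $\lambda\sim\pi$, and let $\tau$ be the last visit at which the subject is at risk. The follow-up data consist of $\tau$ and either a dropout or an outcome. Using $Pr(\lambda>t)=\pi_t/\beta$ for $t<J$, and $\alpha_J=0$, we obtain

$$
\begin{aligned}
Pr(\tau=t,\ \text{dropout})&=k_t\pi_t(1-\epsilon),\\
Pr(\tau=t,\ Y=y\text{ observed})&=\tfrac12k_t\pi_t\epsilon\,\big[1+\alpha_tx_t+y(\mu_t-\sigma\alpha_tx_t)\big].
\end{aligned}
$$

The law of $\tau$ does not depend on $\sigma$, and $Ex_\tau^2\ge\Sigma$.

In the perturbed version, the whole law, denoted by $Q_0$, is free of $\sigma$. In the exact version, the law $Q_\sigma$ satisfies

$$
\chi^2(Q_\sigma\|Q_0)=\sum_tk_t\pi_t\epsilon\,\frac{(1-\alpha_t)^2x_t^2}{1+\alpha_tx_t}\le\eta.
$$

The squared Hellinger distance $\sum(\sqrt{Q_1}-\sqrt{Q_{-1}})^2$ is thus at most $4\eta$.

**Hiding the labels.** Let $W_0$ contain a tag $U$, uniform on $\{1,\ldots,N\}$, where each $N\pi_t$ is an integer. Put a uniform prior on the maps from tags to labels that have frequencies exactly $\pi$.

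Consider the $m$ subjects and one test subject. With probability tending to one as $N\to\infty$, their tags are distinct, and their labels are then sampled without replacement. Up to a total variation error tending to zero, the labels are therefore i.i.d. with law $\pi$ and independent of the tags. Since losses are bounded, we may compute in this limit experiment, where the tags only provide randomization.

**Case $\log(K)/m\ge r/2$.** Use the exact version. Add to $W_0$ an independent uniform stratum $I\in\{1,\ldots,d\}$, where $d=\lfloor\log_2K\rfloor$. Give the strata independent uniform signs $\sigma_1,\ldots,\sigma_d$. The $2^d$ sign vectors define the candidates, with repetitions if $2^d<K$.

Since $\log K\le2d$, we have $m\eta\le d/16$. Changing one sign moves the law of the sample by at most $4m\eta/d\le1/4$ in squared Hellinger distance, and so by at most $1/2$ in total variation.

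The history of the test subject up to $\tau$ is determined by $(I,U,\tau)$, which is independent of the signs and the sample. Condition on it and on all signs other than $\sigma_I$. Let $p_\pm$ be the two possible laws of the sample. For any estimate $z$,

$$
\frac12\sum\big[p_+(z-x_\tau)^2+p_-(z+x_\tau)^2\big]\ge x_\tau^2\sum\min(p_+,p_-)\ge\frac{x_\tau^2}{2}.
$$

The maximum over visits dominates the error at $\tau$, so $4\mathcal R\ge\Sigma/2$.

**Case $\rho\ge r/2$.** Use the perturbed version with one uniform sign, which is allowed because $\eta\le\rho$. The sign is independent of the sample and of $(U,\tau)$. Hence $E(\hat\psi_\tau-\sigma x_\tau)^2\ge\Sigma$, and Minkowski's Inequality gives

$$
2\sqrt{\mathcal R}\ge\sqrt\Sigma-\sqrt\eta.
$$

We also have $2\sqrt{\mathcal R}\ge\sqrt\rho\ge\sqrt\eta$. To see this, take no dropout, $W_1=Y$, and $\psi_0(U)=\pm\sqrt\rho$, with independent uniform signs across tags. The candidate that predicts 0 at baseline and $Y$ afterwards has error $\rho$. As $N\to\infty$, the test tag is new with probability tending to one, so no estimator has smaller limiting error. Adding the two bounds gives $\mathcal R\ge\Sigma/16$.

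Evaluating the error at visit 0, rather than at $\tau$, gives the bound for $\mathcal R_0$ in both cases. □

**Proof of Theorem 2.**

**Upper bound.** Use (3) with the rules from $\mathcal H(\epsilon,r)$, and with all $m$ observations in the validation set. Then $\tilde r\le\rho+\log(4K)/m\le3r$. By Lemmas 1 and 2, inequality (9) holds with $3\Gamma$ in place of $\Gamma$. Lemma 3 and (4) give the result.

**Lower bound.** Let $\Lambda=\Lambda_\epsilon(r)$ and $\ell\equiv\lceil\log(\Lambda/r)\rceil+c_0$, where $c_0\ge4$ is a universal integer chosen below. Then $\ell\ge\Lambda$. Set

$$
\beta\equiv1/\ell,\qquad J\equiv\ell^2,\qquad v_t\equiv\beta(J-t),
$$

$$
\phi(v)\equiv1+\epsilon\min(v,\Lambda),\qquad u_t\equiv\tfrac12\,\phi(v_t)(1+\epsilon\beta)^{t-J}.
$$

Since $0\le\phi(v_t)-\phi(v_{t+1})\le\epsilon\beta$ and $\phi\ge1$, the ratio $u_{t+1}/u_t$ lies in $[1,1+\epsilon\beta]$. Also $u_J=1/2$. The sequence thus has the form required by Lemma 4, with

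$$
1-\alpha_t=\frac{(1+\epsilon\beta)\{\phi(v_t)-\phi(v_{t+1})\}}{\epsilon\beta\,\phi(v_t)}\le\frac{2}{\phi(v_t)}\,\mathrm I(v_t\le2\Lambda),\qquad t<J.
$$

For $0\le y\le\beta$ and $0\le j\le J+1$, we have $jy^2\le2$, and hence $(1+y)^j\asymp e^{jy}$. With constants that do not depend on $c_0$, it follows that

$$
\pi_t\asymp\beta e^{v_t-\ell}\ \ (t<J),\qquad\pi_J\asymp e^{-\ell},\qquad x_t\asymp\phi(v_t)e^{-\epsilon v_t}.
$$

As $|1-2\epsilon|\Lambda\le1$,

$$
\eta\lesssim e^{-\ell}\Big(1+\beta\sum_{t<J:\ v_t\le2\Lambda}e^{(1-2\epsilon)v_t}\Big)\lesssim\Lambda e^{-\ell}\le re^{-c_0}.
$$

Fix $c_0$ so that $\eta\le r/64$. Then $e^{-\ell}\asymp r/\Lambda$, and $J+1\le c_1\log^2(e/r)$ for a universal $c_1$.

To bound $\Sigma$, retain the terms with $v_t\in[\Lambda/2,\Lambda]$ if $\epsilon\ge1/2$, and those with $v_t\in[\ell-\Lambda/2,\ell]$ if $\epsilon<1/2$. There are at least $\Lambda/(4\beta)$ such terms. Each satisfies

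$$
\phi(v_t)\ge\Lambda/8,\qquad e^{-\ell+(1-2\epsilon)v_t}\ge e^{-1}e^{-\ell\min(2\epsilon,1)}.
$$

For the first inequality, use $v_t\ge\Lambda/2$ when $\epsilon\ge1/4$, and $\Lambda\le2$ when $\epsilon<1/4$. Therefore

$$
\Sigma\gtrsim\Lambda^3(r/\Lambda)^{\min(2\epsilon,1)}\ge\Omega_\epsilon(r).
$$

Similarly, $x_0^2\asymp\phi(\ell)^2e^{-2\epsilon\ell}\gtrsim\Lambda^2(r/\Lambda)^{2\epsilon}\ge r^{2\epsilon}$. Lemma 4 completes the proof. □

**Previous results for value function selection.** The closest problem in reinforcement learning is to identify a correct value function from a list. Xie and Jiang (2021) use pairwise comparisons under a coverage condition on the transition probabilities, which (2) does not imply. The tournaments of L. van der Laan et al. (2026) have guarantees involving problem-dependent constants that link their statistics to distances between candidates. Here, Lemmas 2 and 3 derive such a link from positivity alone.

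Foster et al. (2022) and Jia et al. (2024) prove lower bounds under coverage conditions on the marginal distributions of states. The device of hiding labels behind a large covariate space is taken from this literature and from Robins and Ritov (1997). To our knowledge, the threshold $1/2$ and the rates in (1) are new.

### 3.3 Impact of the number of visits

For fixed $T$, a linear oracle inequality is always possible. Below the threshold, however, its leading constant must grow exponentially in $T$.

**Theorem 3** *Let $\epsilon<1/2$ and $\gamma\equiv1/\{4\epsilon(1-\epsilon)\}>1$.*

**Upper bound.** *There is a weight rule such that, if $\mathcal A$ contains it and $P\in\mathcal M(T,\epsilon)$, then*

$$
E[\tilde D(\hat k)/\tilde r]\le c\,(T/\epsilon)^2\,\gamma^{T-1}.
$$

**Lower bound.** *In the setting of Theorem 2, if $r\le\epsilon^{T-1}$, then $\mathcal R_0\gtrsim\gamma^{T-1}r$.*

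**Proof of Theorem 3.**

**Upper bound.** Put $\epsilon_1\equiv\epsilon T/(T+1)$ and $\gamma_1\equiv1/\{4\epsilon_1(1-\epsilon_1)\}$, so that $\gamma_1^{T-1}\le e\gamma^{T-1}$. For $t<T$, define

$$
w_t\equiv\gamma_1^{t-T+1},\qquad a_t\equiv\max_{s\le t}w_s(e_s)_+,\qquad A_t\equiv\sum_{s\le t}(a_s-a_{s-1})e_s .
$$

Whenever $a_s>a_{s-1}$, we have $e_s=a_s/w_s$. In particular, $A_t$ is nondecreasing.

We claim that $A_t\ge(1-\epsilon_1)a_t^2/w_t$. Starting from $A_{-1}=0$, this follows by induction:

$$
w_tA_t\ge\frac{a_{t-1}^2}{4\epsilon_1}+a_t^2-a_ta_{t-1}\ge(1-\epsilon_1)a_t^2.
$$

Let $\Delta\equiv\max_{t<T}a_t^2/w_t$. By (5) and $e_t\le a_t/w_t$,

$$
V_t=A_t-a_te_t\ge-\epsilon_1\Delta\quad(t<T),\qquad V_T=A_{T-1}\ge(1-\epsilon_1)\Delta .
$$

Thus $E[V_C\mid X]\ge(\epsilon-\epsilon_1)\Delta$. Since $a_{T-1}^2\le\Delta$, Lemma 1 and (6) give $\mathbb P\Delta\le2\Gamma^2\tilde r(T+1)^2/\epsilon^2$. Finally, $M^2\le\gamma_1^{T-1}\Delta$, and (4) applies.

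**Lower bound.** In Lemma 4, take $J=T-1$, $\alpha_t=1$ for $t<J$, and a rational $\beta<(1-2\epsilon)/\epsilon$. Then $\eta=(1+\beta)^{-J}x_J^2$. Since $r\le\epsilon^J\le(1+\beta)^{-J}$, we may choose $x_J\le1$ so that $\eta=r/64$. As $x_0\ge\frac12x_J(1+\epsilon\beta)^{-J}$,

$$
\mathcal R_0\ge\frac r{4096}\left[\frac{1+\beta}{(1+\epsilon\beta)^2}\right]^J.
$$

The bracket tends to $\gamma$ as $\beta\uparrow(1-2\epsilon)/\epsilon$. □

### 3.4 Working censoring models

Information about censoring can be supplied through additional weight rules. Consider a finite list of *working models*. Each is an adapted, nonincreasing sequence $\hat G_t\in[\epsilon_0,1]$, with $\epsilon_0>0$, possibly fitted on the training set. For each one, add the rule

$$
a_t=\epsilon_0M_t/\hat G_t
$$

to $\mathcal A_m$. Theorem 1 continues to hold if all these models are wrong, and their number enters only through the logarithm in $r_0$. No choice among them is needed.

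**Theorem 4** *Let $\hat k$ be the selector (3) with this enlarged set of rules.*

**Assumptions.** *Suppose that (2) holds. Suppose also that, for some $\zeta\in(0,1]$ and one of the working models, the ratios $\omega_t\equiv G_t/\hat G_t$ satisfy, almost surely and for every split,*

$$
\omega_{T-1}-\sum_{t=1}^{T-1}(\omega_{t-1}-\omega_t)_+-4\sum_{t=1}^{T-1}(\omega_t-\omega_{t-1})_+\ge\zeta.\tag{12}
$$

**Finite sample result.** *Then $E[\tilde D(\hat k)/\tilde r]\le c/(\epsilon_0\zeta)^2$.*

A correct working model satisfies (12) with $\zeta=1$. Consistency is not required: with $\omega_{-1}\equiv1$, the bound $\sum_t|\log(\omega_t/\omega_{t-1})|\le1/8$ already gives $\zeta=1/3$.

**Proof of Theorem 4.** For the pair $(\hat k,\tilde k)$, let $V^\circ_t$ be the sum, over the two orderings, of $\sum_{s<t}M_s(e_s-e_{s+1})$. Put $\Delta\equiv M^2+M'^2$. Lemma 2 with $h(x)=x$, together with (5), gives

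$$
V^\circ_T\ge\Delta/2,\qquad-\Delta/2\le V^\circ_t\le(M+M')^2\le2\Delta.
$$

For the rule associated with the working model in (12), the sum of $E[V_C\mid X]$ over both orderings is

$$
\epsilon_0\sum_{t<T}\omega_t(V^\circ_{t+1}-V^\circ_t)
=\epsilon_0\Big[\omega_{T-1}V^\circ_T+\sum_{t=1}^{T-1}(\omega_{t-1}-\omega_t)V^\circ_t\Big]\ge\frac{\epsilon_0\zeta\Delta}2 .
$$

For each ordering, $a_{T-1}^2\le\Delta$. Lemma 1 and (6) yield $\mathbb P\Delta\le32\,\Gamma^2\tilde r/(\epsilon_0\zeta)^2$, and (4) completes the proof. □

**Previous results for doubly robust estimation.** Sequentially doubly robust estimators control their bias through products of errors in the outcome regressions and the censoring probabilities (Luedtke et al., 2017). Theorem 4 addresses the preceding task of selecting those outcome regressions. Its bound has no additive term for the censoring error and no dependence on $T$.

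## 4 Results for performance assessment

Let $Y$ be binary, and let $f(W_0)\in[0,1]$ be a fixed predictor. Its full data quadratic risk is

$$
\theta\equiv E(Y-f)^2=E[f^2+(1-2f)\psi_0].
$$

Without censoring, $m$ observations estimate $\theta$ at rate $m^{-1/2}$. With an unknown censoring mechanism, the exponent from Section 3 appears again.

**Theorem 5** *Consider the setting of Theorem 2, with $\hat k$ the selector from its proof. Let $\hat\theta$ be the sample mean of $f^2+(1-2f)\psi^{\hat k}_0$.*

**Assumptions.** *Suppose that $P\in\mathcal M(T,\epsilon)$ and $\min_kD(\psi^k)\le\rho$.*

**Upper bound.** *Then $E(\hat\theta-\theta)^2\lesssim\Omega_\epsilon(r)$.*

**Lower bound.** *Let $K=2$, $\rho=0$, $f\equiv0$, and $T\ge c_1\log^2(e/r)$. There are two candidates for which every estimator of $\theta$ has worst-case mean squared error $\gtrsim m^{-2\epsilon}$ under these assumptions.*

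**Proof of Theorem 5.**

**Upper bound.** Each function $f^2+(1-2f)\psi^k_0$ is always observed and takes values in $[0,1]$. By Hoeffding's Inequality and a union bound, the largest squared deviation among their $K$ sample means has expectation $\lesssim\log(K)/m$. Replacing $\psi_0$ by $\psi_0^{\hat k}$ changes the population mean by at most $D(\psi^{\hat k})^{1/2}$. Now apply Theorem 2.

**Lower bound.** For $K=2$ and $\rho=0$, Lemma 4 uses the exact version with a single stratum. There $\psi_0$ is constant and equals $EY=\theta$. An estimator of $\theta$, truncated to $[0,1]$, is then an estimator of $\psi_0$. The bound proved for $\mathcal R_0$ applies to it. □

For $\epsilon<1/2$, the two bounds match. Thus a marginal mean may be estimable no faster than $m^{-\epsilon}$, even with a correctly specified outcome model having only two elements.

## 5 Discussion

Under coarsening at random and positivity, a good candidate can be found without estimating the censoring mechanism, however many visits there are. The full data rate is retained when the probability of complete follow-up is bounded away from, and above, one half on every covariate path. For a smaller positivity constant $\epsilon$, the rate is raised to the power $2\epsilon$, and no method improves on this in the worst case. For long follow-up with heavy censoring, some information about the censoring mechanism, or a further restriction on the model, is therefore necessary to retain the full data rate. Theorem 4 shows that crude information is enough.

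The results have two main limitations. First, the bounds are sharp up to universal constants, which we have not optimized. They do not give the leading constant one available for uncensored data. Second, the lower bounds are minimax statements and use censoring mechanisms that are irregular functions of the baseline covariates. They do not exclude faster rates when the mechanism is smooth enough to be estimated. The exact leading constant for $\epsilon>1/2$, and the corresponding theory for nonmonotone missingness, are not determined here.
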